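# NULL CONTROLLABILITY OF OBLIQUE DERIVATIVE PROBLEMS AT A COST INDEPENDENT OF THE OBLIQUE FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a parabolic equation on a bounded $C^{1,1}$ domain in $\mathbb R^N$ with the boundary condition $b\cdot\nabla y+b_0y=0$. The first- and second-order interior coefficients are Lipschitz. The field $b$ is transversal, Lipschitz in space and measurable in time, and $b_0\ge-\beta\,b\cdot\nu$. Every initial state in $L^q$, $q>N$, is driven to zero in time $T$ by a bounded control on a given open set, at a cost of at most $\exp(C(1+\beta+1/T))$. The constant $C$ does not depend on the size, the regularity or the angle of $b$. The dependence on $T$ and $\beta$ is sharp, and uniformity in $b$ fails for $q\le N$, in particular in $L^2$. The proof also gives boundary controls. For the heat equation on smooth domains, it gives the same uniform cost under monotone Lipschitz nonlinear oblique conditions, and under well-posed degenerate Ventcel conditions that involve neither a time derivative nor interior values.

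MSC: 93B05, 93B07, 35K20, 35B50

Keywords: oblique boundary condition, null controllability, cost of control, Carleman estimate, maximum principle.

## 1 Introduction

This article is concerned with the control system

$$\partial_ty-\partial_j(a_{ij}\partial_iy)+a_i\partial_iy+a_0y=u\quad\text{in }\Omega\times(0,T),\tag{1.1a}$$

$$b\cdot\nabla y+b_0y=g\quad\text{on }\Gamma\times(0,T),\tag{1.1b}$$

where $\Gamma=\partial\Omega$ and $y(0)=y_0$. The aim is to achieve $y(T)=0$, either by a control $u$ on a small open set $\omega$ or by a control $g$ on a small part $\Gamma_0$ of the boundary.

Wachsmuth and Wachsmuth [2014] studied optimal control of the stationary problem. The tangential part $\tau$ of the suitably normalized field $b$ enters every part of their analysis. Its surface divergence can destroy coercivity, and it appears as a coefficient of the adjoint boundary condition. Their iteration counts grow with $\tau$. This raises the question whether a large, rough or almost tangential field makes the system itself harder to control.

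For null controllability we show that it does not. If $b_0\ge-\beta\,b\cdot\nu$ and $q>N$, then, under the qualitative assumptions of Section 1.2, there is a null control with

$$\|u\|_{L^\infty}\le e^{C(1+\beta+1/T)}\,\|y_0\|_{L^q(\Omega)},\tag{1.2}$$

where **$C$ is independent of $b$ and $b_0$** (Theorem 4.2). For the heat equation with $b_0=0$ and $\bar\omega\subset\Omega$, the cost in small time lies between $e^{c/T}$ and $e^{C/T}$ for all fields simultaneously. The restriction $q>N$ is necessary (Proposition 6.1). In particular, the usual $L^2$ observability inequality is not uniform in $b$.

Null controllability under Dirichlet and conormal conditions goes back to Lebeau and Robbiano [1995] and Fursikov and Imanuvilov [1996]. Fernández-Cara et al. [2006a] treated bounded measurable Robin coefficients, with a bound whose logarithm is quadratic in $\|b_0\|_\infty$. Conditions of the form $\partial_\nu y+f(y)=0$ were studied by Doubova et al. [2004] and Fernández-Cara et al. [2006b]. These works have no oblique term. Carleman estimates for more general boundary operators rest on conditions of Lopatinskii type, see Tataru [1996] and Bellassoued and Le Rousseau [2015]. They need regular coefficients, and their constants depend on the boundary operator. We know of no earlier controllability estimate that is uniform in the oblique field.

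The controlled state is built as a sum $w+z$. The function $w$ satisfies the boundary condition and is damped by a strong fictitious absorption outside a shrinking boundary layer. It is estimated by barriers which are constant on $\Gamma$, and on which the tangential derivative therefore vanishes. The function $z$ vanishes near $\Gamma$ and replaces the absorption by a control in $\omega$. This leaves a small residual, which is fed back into the equation for $w$. The main step is to bound the residual in the maximum norm without losing any power of the layer width. For this we use a Carleman weight adapted to a single space-time cell.

Several ingredients are borrowed. The Carleman computation follows Fursikov and Imanuvilov [1996], and the dyadic splitting of time follows Lebeau and Robbiano [1995]. Weights with extra convexity at chosen places are used by Koch and Tataru [2009]. Bounded controls are obtained by cutting off, as in González-Burgos and Pérez-García [2006].

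Section 2 treats the state equation and Section 3 constructs $z$. The controllability theorems are proved in Section 4. Section 5 extends them, for the heat equation, to nonlinear and degenerate conditions. Section 6 contains the lower bounds. Dynamic boundary conditions, as in Maniar et al. [2017], are not covered.

### 1.1 Notation

We write $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $d=\operatorname{dist}(\cdot,\Gamma)$. The outer unit normal is $\nu$. Repeated coordinate indices are summed, and $a[\xi,\xi']=a_{ij}\xi_i\xi_j'$. The operator in (1.1a) is $P=\partial_t+A$, its formal adjoint is $P^*$, and $[P,\chi]v=P(\chi v)-\chi Pv$. The parabolic Sobolev spaces are denoted by $W^{2,1}_r$.

Positive constants $c,C$ depend only on $\Omega$, $A$, the control region and, where it occurs, the exponent $q$.

### 1.2 Standing assumptions

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is open, bounded, connected and of class $C^{1,1}$. The sets $\omega\subset\Omega$ and $\Gamma_0\subset\Gamma$ are nonempty and relatively open. We assume $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$, $a_i\in C^{0,1}(\bar\Omega)$, $a_0\in L^\infty(\Omega)$ and

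$$\underline a|\xi|^2\le a[\xi,\xi]\le\bar a|\xi|^2,\qquad\underline a>0.$$

For $\beta\ge0$, let $\mathcal B_\beta$ consist of all $(b,b_0)\in L^\infty(\Sigma)^{N+1}$ with

$$\operatorname*{ess\,sup}_t\|b(\cdot,t)\|_{C^{0,1}(\Gamma)}<\infty,\qquad\operatorname*{ess\,inf}_\Sigma b\cdot\nu>0,\qquad b_0\ge-\beta\,b\cdot\nu.\tag{1.3}$$

The first two conditions serve only to define solutions. The quantities in them will not enter our constants.

### 1.3 Preliminary results: A weight and an interior estimate

Fix a ball $\omega_0\Subset\omega$ and a function $\chi\in C_c^\infty(\omega)$ that equals $1$ near $\bar\omega_0$. Put $D=\Omega\setminus\bar\omega_0$.

**Lemma 1.1** ([Fursikov and Imanuvilov, 1996, Lem. 1.1]). *There is $\psi\in C^{1,1}(\bar\Omega)$ with $c\,d\le\psi\le C\,d$ in $\Omega$ and $|\nabla\psi|\ge c$ in $D$.*

The original proof also works for $C^{1,1}$ boundaries. Start with a positive $C^{1,1}$ function that equals $d$ near $\Gamma$, has no critical point in a collar, and is smooth outside a thinner collar. A small interior perturbation leaves finitely many critical points. A compactly supported diffeomorphism moves them into $\omega_0$. Note that $\psi$, extended by zero, is Lipschitz on $\mathbb R^N$.

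**Lemma 1.2.** *Let $h\le1$, $B_h(x)\subset\Omega$ and $Z=B_h(x)\times(t-h^2,t+h^2)$. Suppose that $\zeta\in L^2(Z)$ and $F\in L^\infty(Z)$ satisfy $\int\zeta P^*v=\int Fv$ for all $v\in C_c^\infty(Z)$. Then $\zeta\in W^{2,1}_{r,\mathrm{loc}}(Z)$ for all $r<\infty$, and*

$$|\zeta(x,t)|+h|\nabla\zeta(x,t)|\le Ch^{-(N+2)/2}\|\zeta\|_{L^2(Z)}+Ch^2\|F\|_{L^\infty(Z)}.$$

*Proof.* The product of $\zeta$ with a cutoff function solves, in the same sense, an equation with right-hand side in $L^2(H^{-1})$. It coincides with the energy solution, because the adjoint Dirichlet problem is solvable in $W^{2,1}_2$. The interior $W^{2,1}_r$ theory [Lieberman, 1996, Ch. VII], embedding and scaling now give the claim. ∎

## 2 The state equation

We use the weak formulation of [Wachsmuth and Wachsmuth, 2014, Sect. 2], which they attribute to Troianiello. For $(b,b_0)\in\mathcal B_\beta$ let

$$\theta=\frac{a[\nu,\nu]}{b\cdot\nu},\qquad\tau_i=\theta b_i-a_{ij}\nu_j.$$

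Let $\alpha_{ij}(\cdot,t)$ be an extension of $\nu_j\tau_i$ to $\bar\Omega$ whose Lipschitz norm is bounded in $t$. Set

$$\mathfrak a(t;y,v)=\int_\Omega a[\nabla y,\nabla v]+(a_i\partial_iy+a_0y)v+\partial_iy\,\partial_j\big((\alpha_{ij}-\alpha_{ji})v\big)\,dx+\int_\Gamma\theta b_0yv\,ds.$$

For $y\in H^2(\Omega)$, integration by parts gives

$$\mathfrak a(t;y,v)=\int_\Omega Ay\,v\,dx+\int_\Gamma\theta\,(b\cdot\nabla y+b_0y)\,v\,ds.\tag{2.1}$$

The form is bounded on $H^1(\Omega)$ and satisfies a Gårding inequality, with constants that depend on $(b,b_0)$. By (2.1) and density, it is measurable in $t$. Hence, for $y_0\in L^2(\Omega)$, $f\in L^2(Q)$ and $g\in L^2(\Sigma)$, the problem

$$\langle\partial_ty,v\rangle+\mathfrak a(t;y,v)=\int_\Omega fv\,dx+\int_\Gamma\theta gv\,ds\quad\forall v\in H^1(\Omega),\qquad y(0)=y_0,\tag{2.2}$$

has a unique solution $y\in L^2(0,T;H^1)\cap H^1(0,T;(H^1)')\subset C([0,T];L^2)$, see [Lions and Magenes, 1972, Ch. 3]. With $f=u$, this defines the solution of (1.1).

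**Lemma 2.1.** *Let $y$ solve (2.2). Let $\Psi\ge0$ belong to $W^{2,1}_\infty(\Omega\times(0,T'))$ for all $T'<T$, and let $\Psi(\cdot,t)$ be constant on $\Gamma$ for each $t$. Suppose that, almost everywhere,*

$$y_0\le\Psi(\cdot,0),\qquad f\le P\Psi\ \text{ on }\{y>\Psi\},\qquad g\le(b\cdot\nu)(\partial_\nu\Psi-\beta\Psi)\ \text{ on }\Sigma.$$

*Then $y\le\Psi$.*

*Proof.* The tangential gradient of $\Psi$ vanishes, so $b\cdot\nabla\Psi+b_0\Psi\ge g$. Use (2.1) for $\Psi$ and test the equation for $y-\Psi$ with $v=(y-\Psi)^+$. This gives

$$\tfrac12\tfrac{d}{dt}\|v\|_{L^2}^2+\mathfrak a(t;v,v)\le0.$$

The inequalities of Gårding and Gronwall imply $v=0$. ∎

We next fix a family of comparison functions. Let $m$ be a smooth nonincreasing function on $[0,\infty)$ with

$$m(r)=4-r-r^2/2\ \text{ for }r\le1,\qquad m(r)=1\ \text{ for }r\ge2.$$

Put $\gamma=\underline a/8$ and $\Lambda=\gamma+\bar a(1+\|m''\|_\infty)$. Put $\delta_\beta=\delta_*/(1+\beta)$, where $\delta_*\in(0,1/4]$ is fixed by the next lemma. A *$\beta$-barrier* is a function

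$$\Psi(x,t)=\rho(t)\,m\big(d(x)/\delta(t)\big),$$

where $\rho$ and $\delta$ are smooth and positive on $[0,T)$, with $\delta\le\delta_\beta$ and $|\delta'|\le1$.

**Lemma 2.2.** *If $\delta_*$ is small enough, every $\beta$-barrier satisfies $\rho\le\Psi\le4\rho$ in $Q$, $\partial_\nu\Psi\ge(1+\beta)\Psi$ on $\Sigma$, and*

$$P\Psi\ge\Big(\frac{\rho'}\rho+\frac{\gamma-\Lambda1_{\{d\ge\delta\}}}{\delta^2}\Big)\Psi+\frac{\gamma\rho}{\delta^2}.\tag{2.3}$$

*Proof.* The first claim is clear, and $\partial_\nu\Psi=\Psi/(4\delta)$ on $\Sigma$. Since $d$ is $C^{1,1}$ near $\Gamma$,

$$\frac{\delta^2}\rho\Big(P\Psi-\frac{\rho'}\rho\Psi\Big)\ge-m''\,a[\nabla d,\nabla d]-C\delta.$$

Choose $\delta_*$ with $C\delta_*\le\underline a/4$. For $d<\delta$ the right-hand side is at least $3\underline a/4\ge\gamma m+\gamma$. For $d\ge\delta$ it is at least $-\bar a\|m''\|_\infty-\underline a/4\ge(\gamma-\Lambda)m+\gamma$. ∎

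The following definition lists the properties of a boundary condition that the control argument needs. The space of sources $\mathcal F$ is $L^\infty(Q)$. If $a_{ij}\in C^1(\bar\Omega)$, we also allow $\mathcal F=C(\bar Q)$.

**Definition 2.3.** Let $\beta\ge0$ and $M>0$. A possibly nonlinear map $S:\mathcal F\to L^\infty(Q)$ is a *solution map of type $(\beta,M)$* if the following hold.

- (S1) $w=S(f)$ is a local weak solution of $Pw=f$ in $Q$.
- (S2) $S$ is continuous with respect to the supremum norms.
- (S3) Let $w=S(f)$, and let $\Psi$ be a $\beta$-barrier with $\Psi(\cdot,0)\ge M$. For either sign, if $\pm f\le P\Psi$ a.e. on $\{\pm w>\Psi\}$, then $\pm w\le\Psi$.

The barrier with $\delta=\delta_\beta$ and $\rho=(M+t\|f\|_\infty)e^{\Lambda t/\delta_\beta^2}$ satisfies $P\Psi\ge\|f\|_\infty$. Thus (S3) implies

$$\|S(f)\|_\infty\le4\,(M+T\|f\|_\infty)\,e^{\Lambda T/\delta_\beta^2}.\tag{2.4}$$

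For $g=0$ and $\|y_0\|_\infty\le M$, the map $f\mapsto y$ defined by (2.2) is a solution map of type $(\beta,M)$. Indeed, Lemma 2.1 gives (S3), hence (2.4), and (S2) then follows by linearity.

Unbounded initial states are handled by a smoothing estimate.

**Lemma 2.4.** *Let $N<q<\infty$, $(b,b_0)\in\mathcal B_\beta$ and $f=g=0$. Then, for $0<t\le\min(T,1)$,*

$$\|y(t)\|_\infty\le C\Big(t^{-N/(2q)}+(1+\beta)^2e^{C(1+\beta)^2t}\Big)\|y_0\|_{L^q}.$$

*Proof.* By density we may assume $y_0\in C_c^\infty(\Omega)$ and $\|y_0\|_{L^q}=1$. Put $\sigma=N/q<1$. Let $y^D$ solve $Py^D=0$ with initial value $y_0$ and zero Dirichlet data. The Dirichlet semigroup is analytic on $L^q$, and its generator has domain $W^{2,q}\cap W^{1,q}_0$. The Gagliardo–Nirenberg inequality therefore gives

$$\|y^D(t)\|_\infty+t^{1/2}\|\nabla y^D(t)\|_\infty\le Ct^{-\sigma/2}.$$

As $y_0$ is smooth, $\nabla y^D$ is also bounded. Hence $|\nabla y^D|\le C(t+t_0)^{-(1+\sigma)/2}$ for all sufficiently small $t_0>0$, with $C$ independent of $y_0$. The difference $y-y^D$ solves (2.2) with zero initial value, $f=0$ and $g=-(b\cdot\nu)\partial_\nu y^D$.

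Multiply $\psi$ by a smooth positive function to obtain $\hat\psi$ such that, near $\Gamma$, the values of $\hat n=a[\nabla\hat\psi,\nabla\hat\psi]$ lie in a compact subset of $(\sigma,1)$. For a small fixed $\varepsilon>0$ let

$$\Psi_1=t^{-\sigma/2}e^{-Z^2/4},\qquad Z=\hat\psi/\sqrt t+\varepsilon.$$

For $t\le2$ we compute

$$\frac{t\,P\Psi_1}{\Psi_1}=\frac{\hat n-\sigma}2+\frac{1-\hat n}4Z^2-\frac\varepsilon4Z+O\big(\sqrt t\,(1+Z)\big).$$

This is nonnegative near $\Gamma$ for small $t$. Elsewhere $P\Psi_1$ is bounded. So $P\Psi_1\ge-C$ for $t\le2$. On $\Gamma$, the function $\Psi_1$ depends only on $t$, and Young's inequality gives

$$\partial_\nu\Psi_1-\beta\Psi_1\ge c\,t^{-(1+\sigma)/2}-C(1+\beta)^2.$$

The barrier $\Psi_0=e^{\Lambda t/\delta_\beta^2}m(d/\delta_\beta)$ satisfies $P\Psi_0\ge\gamma$ and $\partial_\nu\Psi_0-\beta\Psi_0\ge1$. For a large constant $C'$, Lemma 2.1 thus applies to $\pm(y-y^D)$ with

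$$\Psi=C'\big(\Psi_1(\cdot,t+t_0)+C'(1+\beta)^2\Psi_0\big).$$

The claim follows. ∎

## 3 Removal of interior sources

No boundary condition appears in this section. We show that a source at distance $Lh$ from $\Gamma$ can be compensated by a control in $\omega$, up to a residual of relative size $e^{-cL}$, uniformly in $h$.

Let $h\in(0,1]$, $x_0\in D$, $t_0\in\mathbb R$ and $\mu\ge4$. Define $\Phi$ by $\Phi(0)=0$ and

$$\Phi'(r)=\frac1h\Big(\mu^2e^{\mu r}+\mu\arctan\frac{r-\psi(x_0)}h\Big).$$

Let $J$ be an open interval, and let $\lambda\in C^2(J)$ satisfy $|\lambda'|\le2h^{-2}$ and $|\lambda''|\le2h^{-3}$. Put

$$\varphi=\Phi(\psi)+\ell+\lambda(t),\qquad\ell=(N+3)\log\frac h\varrho,\qquad\varrho=\big(h^4+|x-x_0|^4+(t-t_0)^2\big)^{1/4}.\tag{3.1}$$

The term $\ell$ will allow summation over cells. The arctangent supplies the convexity needed to dominate the Hessian of $\ell$.

**Lemma 3.1.** *There are $\mu$ and $C$, independent of $h,x_0,t_0,J,\lambda$, such that, with $s=\Phi'(\psi)$ and $\kappa=\Phi''(\psi)$,*

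$$\int\kappa s^2e^{2\varphi}v^2\le C\int e^{2\varphi}|P^*v|^2\qquad\text{for all }v\in C_c^\infty(D\times J).$$

*Proof.* In this proof all constants are also independent of $\mu$. We have

$$\frac{\mu^2e^{\mu\psi}}{2h}\le s\le\frac{3\mu^2e^{\mu\psi}}{2h},\qquad\kappa=\frac{\mu^3e^{\mu\psi}}h+\frac\mu{h^2+(\psi-\psi(x_0))^2},$$

and $|\Phi'''|\le(\mu+h^{-1})\Phi''$. Since $\psi$ is Lipschitz, it follows that

$$s+\varrho^{-2}\le\frac{C\kappa}\mu,\qquad\kappa\le\frac{Cs^2}\mu,\qquad\frac1\varrho\le\frac1h\le\frac{Cs}\mu,\qquad|\nabla\kappa|\le\frac{C\kappa s}\mu.\tag{3.2}$$

A derivative of $\ell$ of order $k$ in $x$ and $l$ in $t$, with $1\le k+l\le2$, is $O(\varrho^{-k-2l})$. Therefore

$$\nabla\varphi=s\nabla\psi+O(s/\mu),\qquad\nabla^2\varphi=\kappa\nabla\psi\otimes\nabla\psi+O(\kappa/\mu),$$

$$\partial_t\varphi=O(s^2/\mu),\qquad\nabla\partial_t\varphi=O(\kappa s/\mu),\qquad\partial_t^2\varphi=O(\kappa s^2/\mu).$$

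Set $n=a[\nabla\psi,\nabla\psi]$, $X_i=a_{ij}\partial_j\varphi$ and $E=a[\nabla\varphi,\nabla\varphi]-\partial_t\varphi$. These functions are locally Lipschitz, and $n\ge c$ on $D$. Moreover,

$$\partial_jX_i=\kappa\,a_{il}\partial_l\psi\,\partial_j\psi+O(\kappa/\mu),\qquad E=s^2n+O(s^2/\mu),$$

$$X\cdot\nabla E=2\kappa s^2n^2+O(\kappa s^2/\mu),\qquad\partial_tE=O(\kappa s^2/\mu).$$

For $W=e^\varphi v$ we have

$$e^\varphi\big(\partial_tv+\partial_j(a_{ij}\partial_iv)\big)=M_1W+M_2W+(2\kappa n-\operatorname{div}X)W,\tag{3.3}$$

where

$$M_1W=\partial_j(a_{ij}\partial_iW)+EW,\qquad M_2W=\partial_tW-2X\cdot\nabla W-2\kappa nW.$$

Let $\mathcal N=\int\kappa(|\nabla W|^2+s^2W^2)$, and write $\simeq$ for equality up to $O(\mathcal N/\mu)$. Integration by parts yields

$$\begin{aligned}
\int\partial_j(a_{ij}\partial_iW)\,\partial_tW&=0,\\
-2\int\partial_j(a_{ij}\partial_iW)\,X\cdot\nabla W&\simeq\int2\kappa\,a[\nabla\psi,\nabla W]^2-\kappa n\,a[\nabla W,\nabla W],\\
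-2\int\partial_j(a_{ij}\partial_iW)\,\kappa nW&\simeq\int2\kappa n\,a[\nabla W,\nabla W],\\
\int EW\,M_2W&=\int\big(\operatorname{div}(EX)-\tfrac12\partial_tE-2\kappa nE\big)W^2\simeq\int\kappa s^2n^2W^2.
\end{aligned}$$

In the third line we used $|\nabla(\kappa n)|\le C\kappa s/\mu$. Adding the four lines gives

$$\int M_1W\,M_2W\ge(c-C/\mu)\,\mathcal N.$$

The last term in (3.3) is $O(\kappa|W|)$. The lower-order terms of $e^\varphi P^*v$ are $O(|\nabla W|+s|W|)$. By (3.2), both have squared $L^2$ norm $O(\mathcal N/\mu)$. Hence

$$2\int M_1W\,M_2W\le\int|M_1W+M_2W|^2\le2\int e^{2\varphi}|P^*v|^2+C\mathcal N/\mu.$$

It remains to choose $\mu$ large. ∎

From now on $\mu$ is fixed. Then

$$|\nabla\varphi|\le\frac Ch,\qquad|\partial_t\varphi|\le\frac C{h^2},\qquad\frac\psi h\le\Phi(\psi)\le\frac{C\psi}h\le\frac{C_\Phi}h.\tag{3.4}$$

In particular, $\varphi$ has bounded oscillation on cylinders of radius $O(h)$ and duration $O(h^2)$.

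**Lemma 3.2.** *There are positive constants $h_0,c_1,C_1,K_1$ with the following property. Let $h\le h_0$ and $L\ge4$. Let $I$ be a bounded interval and $J=\{t:\operatorname{dist}(t,I)<K_1h\}$. Let $\eta\in C^2(J)$ satisfy $|\eta'|\le h^{-2}$ and $|\eta''|\le h^{-3}$.*

*Then there is a linear map $F\mapsto(z,R,u)$, defined for bounded $F$ that vanish outside $\{d\ge Lh\}\times I$, such that $z\in W^{2,1}_2(\Omega\times\mathbb R)$ and*

$$Pz=F+R+u\quad\text{in }\Omega\times\mathbb R.$$

*The functions $z,R,u$ vanish for $t\notin J$ and for $d\le h$, and $u$ vanishes outside $\omega$. If $|F|\le e^\eta$, then*

$$|R|\le C_1e^{-c_1L}e^\eta,\qquad|z|+|\nabla z|+|u|\le e^{C_1/h}e^\eta.\tag{3.5}$$

*The functions $z$ and $\nabla z$ are continuous. If $a_{ij}\in C^1(\bar\Omega)$, so are $R$ and $u+\chi F$.*

*Proof.* *Step 1: One cell.* Intersect $D\times I$ with a grid of boxes of side $h$ and duration $h^2$. This gives finitely many cells $Q_k$. Choose $(x_k,t_k)\in Q_k$ and put $F_k=F1_{Q_k}$. Let $\varphi_k,\Phi_k,\ell_k$ be given by (3.1) with centre $(x_k,t_k)$ and

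$$\lambda=\eta+\sigma_k,\qquad\sigma_k(t)=h^{-1}\Big(1-\sqrt{1+(t-t_k)^2/h^2}\Big)\le0.$$

This choice is admissible, since $|\sigma_k'|\le h^{-2}$ and $|\sigma_k''|\le h^{-3}$.

On $Q_k$ we have $\kappa s^2\ge ch^{-4}$. For $v\in C_c^\infty(D\times J)$, Lemma 3.1 therefore gives

$$\Big|\int F_kv\Big|\le Ch^2e^{-\varphi_k(x_k,t_k)}\|F_k\|_{L^2}\,\|e^{\varphi_k}P^*v\|_{L^2}.$$

Apply the Riesz theorem in the closure of the space of functions $e^{\varphi_k}P^*v$. We obtain a solution $\zeta_k$ of $P\zeta_k=F_k$ in $D\times J$ which is linear in $F_k$ and satisfies

$$\|e^{-\varphi_k}\zeta_k\|_{L^2}\le Ch^2e^{-\varphi_k(x_k,t_k)}\|F_k\|_{L^2}.$$

Suppose that $|F|\le e^\eta$. Then $\|F_k\|_{L^2}\le Ch^{(N+2)/2}e^{\eta(t_k)}$. Also $\varphi_k(x_k,t_k)=\Phi_k(\psi(x_k))+\eta(t_k)$. Whenever the cylinder of Lemma 1.2 lies in $D\times J$, that lemma yields

$$|\zeta_k|+h|\nabla\zeta_k|\le Ch^2\exp\big(\Phi_k(\psi(x))-\Phi_k(\psi(x_k))+\ell_k+\sigma_k+\eta\big)\tag{3.6}$$

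at its centre $(x,t)$. The source term in Lemma 1.2 contributes only if the cylinder meets $Q_k$. In that case the exponential in (3.6) is comparable to $e^{\eta(t_k)}$, so this term obeys the same bound.

The number of cells whose distance function $\varrho$ is at most $rh$ at a given point is $O(r^{N+2})$. Hence

$$\sum_ke^{\ell_k(x,t)}\le C\quad\text{for all }(x,t).\tag{3.7}$$

*Step 2: Cutoff and summation.* Let $K_1=C_\Phi+4$. Choose smooth functions $0\le\xi_k(t)\le1$ with $|\xi_k'|\le C/h$, equal to $1$ for $|t-t_k|\le(K_1-2)h$ and to $0$ for $|t-t_k|\ge(K_1-1)h$. Choose a smooth $0\le\chi_h(x)\le1$, equal to $0$ for $d\le h$ and to $1$ for $d\ge4h$, with $h|\nabla\chi_h|+h^2|\nabla^2\chi_h|\le C$. Take $h_0\le1$ so small that $\chi=0$ for $d\le5h_0$ and $\chi=1$ within distance $h_0$ of $\omega_0$.

With $\zeta=\sum_k\xi_k\zeta_k$, define

$$z=\chi_h(1-\chi)\zeta,\qquad u=-\chi F-[P,\chi]\zeta,\qquad R=[P,\chi_h]\zeta+\chi_h(1-\chi)\sum_k\xi_k'\zeta_k.$$

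Since $\xi_kF_k=F_k$ and $\chi_hF=F$, we have $Pz=F+R+u$. The statements on supports and regularity follow from the construction and Lemma 1.2. The second bound in (3.5) follows from (3.4), (3.6) and (3.7).

*Step 3: The residual.* On the support of $\nabla\chi_h$ we have $\Phi_k(\psi(x))\le C$. If $F_k\ne0$, then $\psi(x_k)\ge cLh-Ch$, and so $\Phi_k(\psi(x_k))\ge cL-C$. By (3.6) and (3.7),

$$|[P,\chi_h]\zeta|\le Ch^{-2}(|\zeta|+h|\nabla\zeta|)\le Ce^{-cL}e^\eta.$$

On the support of $\xi_k'$ we have $\sigma_k\le-(C_\Phi+1)/h$. The second part of $R$ is therefore at most $Ce^{-1/h}e^\eta$. Finally, $F\ne0$ implies $1/h\ge L/\operatorname{diam}\Omega$. This proves the first bound in (3.5). ∎

## 4 The control problem

We first treat an arbitrary solution map.

**Theorem 4.1.** *There are $T_0\in(0,1]$ and $C$ with the following property. Let $T\le T_0/(1+\beta)$, and let $S$ be a solution map of type $(\beta,M)$. Then there are $f,u\in\mathcal F$ and a function $z$ such that $P(S(f)+z)=u$ and*

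$$|S(f)|+|z|+|\nabla z|+|u|\le M\exp\Big(\frac CT-\frac1{T-t}\Big)\quad\text{in }Q.\tag{4.1}$$

*Here $z\in W^{2,1}_2(\Omega\times(0,T'))$ for all $T'<T$, the functions $z$ and $\nabla z$ are continuous on $\bar Q$, and $z=0$ for $t\le T/16$. Moreover,*

*(i) $u$ vanishes outside $\omega$, and $z$ vanishes near $\Gamma\times[0,T)$.*

*If $\mathcal F=L^\infty(Q)$, one can achieve instead of (i) that*

*(ii) $u=0$, and $z$ vanishes near $(\Gamma\setminus\Gamma_0)\times[0,T)$.*

*Proof.* Let $T_0=\min(\delta_*,h_0)$. We will first fix $L\ge16$ and then $K\ge\max(L,4K_1)$, both independently of $T$, $\beta$ and $S$.

*Step 1: Absorption and barrier.* Put

$$\delta(t)=\frac LK(T-t),\qquad\eta(t)=\frac{K^2}{L^2}\Big(\frac{4\Lambda t}{T^2}+\frac\gamma T-\frac\gamma{T-t}\Big).$$

Then $\eta(0)=0$, and

$$\delta^2\eta'=4\Lambda\frac{(T-t)^2}{T^2}-\gamma,\qquad|\eta'|\le4\Lambda\delta^{-2},\qquad|\eta''|\le2\gamma\delta^{-3}.\tag{4.2}$$

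The function $\Psi=Me^\eta m(d/\delta)$ is a $\beta$-barrier with $\Psi(\cdot,0)\ge M$.

Choose a continuous function $V$ on $Q$ with $0\le V\le\Lambda\delta^{-2}$ and

$$V=\Lambda\delta^{-2}\ \text{ if }d\ge\delta\text{ and }t\ge T/2,\qquad V=0\ \text{ if }d\le\delta/2\text{ or }t\le T/4.$$

For $t\le T/2$ we have $\delta^2\eta'\ge\Lambda-\gamma$, and for all $t$ we have $\delta^2\eta'\ge-\gamma$. Thus (2.3) gives

$$P\Psi+V\Psi\ge\gamma M\delta^{-2}e^\eta\quad\text{in }Q.\tag{4.3}$$

*Step 2: Replacing the absorption by a control.* For $j\ge0$ define

$$t_j=T-2^{-j}\tfrac{3T}4,\qquad I_j=[t_j,t_{j+1}),\qquad h_j=\frac{T-t_j}K.$$

Let $J_j$ be the $K_1h_j$-neighbourhood of $I_j$. Since $K\ge4K_1$,

$$\tfrac14Lh_j\le\delta\le\tfrac54Lh_j\quad\text{on }J_j.\tag{4.4}$$

Hence $J_j\subset(T/16,T)$, and each time belongs to at most three of these intervals. For large $L$, (4.2) and (4.4) give $|\eta'|\le h_j^{-2}$ and $|\eta''|\le h_j^{-3}$ on $J_j$.

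Consider the set

$$\mathcal K=\{v\in C(Q):|v|\le4Me^\eta\}.$$

For $v\in\mathcal K$ put $F_j=Vv1_{I_j}$. Since $\delta\ge Lh_j/2$ on $I_j$, this function vanishes for $d<Lh_j/4$ and satisfies $|F_j|\le16\Lambda M(Lh_j)^{-2}e^\eta$. Apply Lemma 3.2 to $F_j$, with $h_j$ and $L/4$ in place of $h$ and $L$, and sum over $j$. We obtain $z,R,u$, depending linearly on $v$, with

$$Pz=Vv+R+u,\qquad|R|\le75\Lambda C_1e^{-c_1L/4}M\delta^{-2}e^\eta.$$

Fix $L$ so large that

$$|R|\le\gamma M\delta^{-2}e^\eta.\tag{4.5}$$

On $J_j$ we have $1/h_j\le5K/(4(T-t))$. The second bound in (3.5) therefore gives

$$|z|+|\nabla z|+|u|\le M\exp\Big(\frac{C_2K}{T-t}+\eta(t)\Big),$$

with $C_2$ independent of $K$. The loss is linear in $K$, while $\eta$ is quadratic in $K$. Fix $K$ with $\gamma K^2/L^2\ge C_2K+1$. Then $|z|+|\nabla z|+|u|+4Me^\eta$ is bounded by the right-hand side of (4.1).

*Step 3: A fixed point.* Put $f[v]=-Vv-R$. The functions $f[v]$ and $u$ tend to zero as $t\to T$, uniformly in $x$ and in $v\in\mathcal K$. They belong to $\mathcal F$, by the last statement of Lemma 3.2 in the case $\mathcal F=C(\bar Q)$.

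Give $C(Q)$ the topology of locally uniform convergence. Then $\mathcal K$ is closed and convex. Each $F_j$ depends only on the restriction of $v$ to a compact subset of $Q$. Together with (3.5) and the uniform decay at $T$, this shows that $v\mapsto f[v]$ is continuous from $\mathcal K$ to $\mathcal F$.

Let $\Pi$ denote truncation at the levels $\pm4Me^\eta$. By (S2), the map $v\mapsto\Pi S(f[v])$ is continuous from $\mathcal K$ to itself. Its range is relatively compact by (2.4), (S1) and interior regularity. The Schauder–Tychonoff theorem provides a fixed point $v$. Write $f=f[v]$ and $w=S(f)$.

On $\{w>\Psi\}$ we have $v=\Pi w\ge\Psi$, because $\Psi\le4Me^\eta$. On this set, (4.3) and (4.5) give

$$f\le-V\Psi+\gamma M\delta^{-2}e^\eta\le P\Psi.$$

Property (S3) yields $w\le\Psi$, and in the same way $-w\le\Psi$. This completes (4.1). Finally,

$$P(w+z)=f+Vv+R+u=u,$$

and (i) holds by construction.

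*Step 4: Alternative (ii).* Push a small part of $\Gamma_0$ outwards in a local chart. This gives a connected $C^{1,1}$ domain $\tilde\Omega\supset\Omega$ with $\Gamma\setminus\Gamma_0\subset\partial\tilde\Omega$. The coefficients extend to $\tilde\Omega$, retaining regularity and ellipticity. In Step 2, apply Lemma 3.2 in $\tilde\Omega$, with a control region in $\tilde\Omega\setminus\bar\Omega$ and with $F_j$ extended by zero. This is possible because $\operatorname{dist}(\cdot,\partial\tilde\Omega)\ge d$ in $\Omega$. Restrict $z,R,u$ to $\Omega$. The rest of the proof is unchanged. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $N<q\le\infty$. There is a constant $C$, depending only on $\Omega$, $A$, $q$ and the control region, such that the following holds for all $T>0$, $\beta\ge0$, $(b,b_0)\in\mathcal B_\beta$ and $y_0\in L^q(\Omega)$.*

*(i) There is $u\in L^\infty(Q)$, vanishing outside $\omega\times(0,T)$, such that the solution of (1.1) with $g=0$ satisfies $y(T)=0$, and*

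$$\|u\|_{L^\infty(Q)}\le e^{C(1+\beta+1/T)}\|y_0\|_{L^q(\Omega)}.$$

*(ii) There is $g\in L^\infty(\Sigma)$, vanishing outside $\Gamma_0\times(0,T)$, such that the solution of (1.1) with $u=0$ satisfies $y(T)=0$, and*

$$|g|\le(|b|+|b_0|)\,e^{C(1+\beta+1/T)}\|y_0\|_{L^q(\Omega)}\quad\text{a.e. on }\Sigma.$$

The factor $|b|+|b_0|$ in (ii) reflects the freedom to multiply (1.1b) by a positive function.

*Proof.* We may assume $q<\infty$. Put $T_1=\frac12\min(T,T_0/(1+\beta))$. Use no control on $(0,T_1)$. By Lemma 2.4,

$$M:=\|y(T_1)\|_\infty\le e^{C(1+\beta+1/T)}\|y_0\|_{L^q}.$$

If $M=0$ we are done. Otherwise apply Theorem 4.1 on $(T_1,2T_1)$ to the solution map of (2.2) with initial value $y(T_1)$ and zero boundary datum.

By (2.1), the function $S(f)+z$ solves (1.1) on $(T_1,T')$ for every $T'<2T_1$, with source $u$ and boundary datum $g=b\cdot\nabla z+b_0z$. In case (i) we have $g=0$. In case (ii) we have $u=0$, and $g$ vanishes outside $\Gamma_0$. Estimate (4.1) gives the bounds on the controls and shows that $y(2T_1)=0$. Extend the controls by zero. ∎

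The adjoint boundary condition contains the coefficient $\operatorname{div}_\Gamma\tau$, see [Wachsmuth and Wachsmuth, 2014, Thm. 4.4]. The following estimate needs no bound on it.

**Corollary 4.3.** *Let $1\le r<N/(N-1)$ and $(b,b_0)\in\mathcal B_\beta$. Every weak solution of $-\langle\partial_tp,v\rangle+\mathfrak a(t;v,p)=0$ satisfies*

$$\|p(0)\|_{L^r(\Omega)}\le e^{C(1+\beta+1/T)}\|p\|_{L^1(\omega\times(0,T))},$$

*with $C$ depending only on $\Omega,\omega,A,r$.*

*Proof.* Let $q$ be conjugate to $r$. The control of Theorem 4.2(i) satisfies $\int_\Omega y_0\,p(0)=-\int_Qup$. Take the supremum over $\|y_0\|_{L^q}\le1$. ∎

Uniformity also lets us pass to arbitrary limits of boundary conditions.

**Corollary 4.4.** *Let $(b^n,b_0^n)$ be any sequence in $\mathcal B_\beta$, and let $y_0\in L^q(\Omega)$ with $q>N$. There is a single control $u$ in $\omega$, satisfying (1.2), such that the corresponding states $y^n$ obey $\|y^n(T)\|_\infty\to0$ along a subsequence.*

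*Proof.* We may assume $\omega\Subset\Omega$. Let $u^n$ be the controls of Theorem 4.2(i), with states $\hat y^n$. Along a subsequence, $u^n$ converges weakly-$*$ to some $u$.

Solve $P\zeta^n=u-u^n$ with zero initial and Dirichlet data. Then $\zeta^n\rightharpoonup0$ in $W^{2,1}_r(Q)$ for all $r<\infty$, so $\zeta^n$ and $\nabla\zeta^n$ tend to zero uniformly. Let $\tilde\chi\in C_c^\infty(\Omega)$ equal $1$ on $\omega$. The function $y^n-\hat y^n-\tilde\chi\zeta^n$ solves the $n$-th problem with zero initial and boundary data and with source $-[P,\tilde\chi]\zeta^n$. By (2.4) it tends to zero uniformly. Since $\hat y^n(T)=0$, the claim follows. ∎

**Remark 4.5.** Every bounded measurable pair with $b\cdot\nu\ge0$ and $b_0\ge-\beta\,b\cdot\nu$ is an a.e. limit of pairs in $\mathcal B_\beta$. Such a field may be tangential on an arbitrary measurable set. Whenever solutions for such a pair are defined as limits along an approximating sequence, Corollary 4.4 gives null controllability with the bound (1.2). We do not claim that different sequences define the same solutions.

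## 5 Nonlinear and degenerate boundary conditions

In this section $A=-\Delta$, the boundary is of class $C^\infty$, and $\mathcal F=C(\bar Q)$. Barriers are then smooth on $\bar\Omega\times[0,T)$.

### 5.1 Nonlinear oblique conditions

Let $G:\Gamma\times\mathbb R\times\mathbb R^N\to\mathbb R$ satisfy, for some $c_G,C_G>0$,

$$G(x,r,\xi+\lambda\nu)-G(x,r',\xi)\ge c_G\lambda\qquad\text{for }r\ge r',\ \lambda\ge0,\tag{5.1}$$

$$|G(x,r,\xi)-G(x',r',\xi')|\le C_G\big((1+|\xi|+|\xi'|)|x-x'|+|r-r'|+|\xi-\xi'|\big).\tag{5.2}$$

One example is the capillary condition $\partial_\nu y=k(x)\sqrt{1+|\nabla y|^2}$, with $k$ Lipschitz and $|k|<1$. Another is the Bellman condition $\sup_\iota b^\iota\cdot\nabla y=0$, for uniformly oblique fields that are bounded in $C^{0,1}(\Gamma)$.

We use the following case of the results of Barles [1999]. Let $H\in C(\bar Q\times\mathbb R)$ be globally Lipschitz and nonincreasing in its last variable. Then the problem

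$$\partial_ty-\Delta y=H(x,t,y)\ \text{ in }Q,\qquad G(x,y,\nabla y)=0\ \text{ on }\Sigma\tag{5.3}$$

satisfies the comparison principle for viscosity sub- and supersolutions. It has a unique continuous viscosity solution for each initial value in $C(\bar\Omega)$.

**Theorem 5.1.** *Assume (5.1) and (5.2). Let $\bar y\in C(\bar Q)$ solve (5.3) with $H=0$, and let $y_0\in C(\bar\Omega)$. There is $u\in C(\bar Q)$, vanishing outside $\omega$, such that the solution with $H=u$ and $y(0)=y_0$ satisfies $y(T)=\bar y(T)$. Moreover,*

$$\|u\|_\infty\le e^{C(1+1/T)}\|y_0-\bar y(0)\|_\infty,$$

*where $C$ depends only on $\Omega$ and $\omega$.*

*Proof.* We may assume $T\le T_0$ and $M:=\|y_0-\bar y(0)\|_\infty>0$. Let $y_f$ be the solution with $H=f$ and initial value $y_0$. Put $S(f)=y_f-\bar y$. We show that $S$ is of type $(0,M)$.

For the heat equation with continuous source, viscosity and weak solutions agree in the interior. This gives (S1). Comparison gives $\|S(f)-S(f')\|_\infty\le T\|f-f'\|_\infty$, hence (S2).

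For (S3), let $w=S(f)$ and suppose that $f\le P\Psi$ on $\{w>\Psi\}$. Fix $T'<T$ and $\varepsilon>0$. For large $k$,

$$f-k(\Psi+\varepsilon-w)^+\le P\Psi\quad\text{on }\bar\Omega\times[0,T'].$$

On $\Gamma$, the gradient of $\Psi$ is a positive multiple of $\nu$. By (5.1), the function $\bar y+\Psi+\varepsilon$ is therefore a supersolution of (5.3) with

$$H(x,t,r)=f(x,t)-k\big(r-y_f(x,t)\big)^+.$$

The function $y_f$ solves this problem. Comparison gives $w\le\Psi+\varepsilon$, and we let $\varepsilon\to0$. The other sign is treated in the same way.

Now apply Theorem 4.1(i) and put $y=y_f+z$. Then $Py=u$ in $Q$. Near $\Gamma\times[0,T)$ we have $y=y_f$ and $u=f$. So $y$ is the viscosity solution with source $u$, and (4.1) gives the claims. ∎

### 5.2 Ventcel conditions

Let $B$ be a linear map from $C^2(\bar\Omega)$ to functions on $\Gamma$ with the following properties.

- (B1) $By=0$ if $y$ vanishes near $\Gamma$.
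- (B2) $By(x)\ge0$ if $y$ attains a nonnegative maximum over $\bar\Omega$ at $x\in\Gamma$.
- (B3) $By_*>0$ on $\Gamma$ for some $y_*$ that is constant on $\Gamma$.

An example is

$$By(x)=b\cdot\nabla y+b_0y-\operatorname{tr}(\mathsf D\,\nabla_\Gamma^2y)+\int_\Gamma\big(y(x)-y(x')\big)\,k(x,dx').$$

Here $b\cdot\nu\ge0$, $b_0\ge0$ and $b\cdot\nu+b_0>0$. The tensor $\mathsf D$ is positive semidefinite, and $k$ is a nonnegative kernel that integrates $|x-x'|$. No ellipticity on the boundary is assumed. We only require well-posedness. Sufficient conditions for it can be found in Bony et al. [1968] and Taira [2004].

**Theorem 5.2.** *Assume (B1)–(B3). Suppose that the closure of $\Delta|_{\ker B}$ generates a strongly continuous semigroup on $C(\bar\Omega)$. Then for all $T>0$ and $y_0\in C(\bar\Omega)$ there is $u\in C(\bar Q)$, vanishing outside $\omega$, for which the mild solution satisfies $y(T)=0$. Moreover, $\|u\|_\infty\le e^{C(1+1/T)}\|y_0\|_\infty$, where $C$ depends only on $\Omega$ and $\omega$.*

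*Proof.* Again assume $T\le T_0$ and $M:=\|y_0\|_\infty>0$. Let $w=S(f)$ be the mild solution with source $f$. Duhamel's formula gives (S2).

There are polynomials $w_n$ in $t$, with coefficients in $\ker B$, such that $w_n\to w$ and $Pw_n\to f$ uniformly. To obtain them, approximate $w$ by classical solutions, these by Bernstein polynomials, and the coefficients in the graph norm. In particular, (S1) holds.

Let $\Psi$ be a $0$-barrier. For fixed $t$ and small $\varepsilon>0$, the function $\Psi-\varepsilon y_*$ attains a positive maximum at every point of $\Gamma$. Hence $B\Psi>0$. Also $B1\ge0$.

Suppose that $\Psi(\cdot,0)\ge M$ and $f\le P\Psi$ on $\{w>\Psi\}$. Fix $T'<T$ and $\varepsilon>0$. Take $n$ with $\|w_n-w\|_\infty<\varepsilon$ and $\|Pw_n-f\|_\infty<\varepsilon$. Assume that $w_n-\Psi-\varepsilon(1+t)$ has a positive maximum over $\bar\Omega\times[0,T']$, attained at $(x,t)$. Then $w>\Psi$ there, and so $t>0$.

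- If $x\in\Omega$, then $P(w_n-\Psi)\ge\varepsilon$ at $(x,t)$. This contradicts $f\le P\Psi$.
- If $x\in\Gamma$, then (B2) gives $0\le-B\Psi-\varepsilon(1+t)B1<0$.

Thus there is no positive maximum, and letting $\varepsilon\to0$ gives $w\le\Psi$. The same argument applies to $-w$. This proves (S3).

Apply Theorem 4.1(i). On $[0,T']$, mollifications of $z$ take values in $\ker B$ by (B1). Their images under $P$ converge uniformly to $u-f$. So $z$ is the mild solution with source $u-f$ and zero initial value. Therefore $y=S(f)+z$, and (4.1) gives the claims. ∎

## 6 Sharpness of the estimate

We finally show that none of the three parameters $T$, $\beta$, $q$ can enter (1.2) in a better way. The construction in (iii) uses a prescribed positive harmonic function as a stationary adjoint state. In the plane, this correspondence is studied by Burdzy et al. [2017].

**Proposition 6.1.** *Let $A=-\Delta$ and $\bar\omega\subset\Omega$. Consider null controls $u$ in $\omega$, with $g=0$.*

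*(i) If $T\le c$, then for every $(b,0)\in\mathcal B_0$ each null control for $y_0=1$ satisfies $\|u\|_\infty\ge e^{c/T}$.*

*(ii) Let $\Omega$ be the unit ball, $\beta\ge1$ and $(b,b_0)=(\nu,-\beta)$. For every $T$, each null control for $y_0=1$ satisfies $\|u\|_\infty\ge ce^{c\beta}$.*

*(iii) Let $\Omega$ be the unit ball. There are smooth time-independent fields $b^n$ with $b^n\cdot\nu=1$, and states $y_0^n$ with $\|y_0^n\|_{L^N}=1$, such that for $b_0=0$ and every $T$ each null control satisfies $\|u\|_{L^1(Q)}\ge n$. Hence Theorem 4.2(i) fails for all $q\le N$.*

*Proof.* (i) Let $\psi_1=\min_{\bar\omega}\psi>0$. For $k\ge1$ put

$$\Psi=\|u\|_\infty\,e^{Ck^2t}\,\frac{\cosh(k\psi)}{\cosh(k\psi_1)}.$$

For a suitable $C$ we have $P\Psi\ge\Psi\ge|u|$. On $\Gamma$, the function $\Psi$ depends only on $t$, and $\partial_\nu\Psi=0$. Lemma 2.1 gives $1-y\le\Psi$. Letting $t\to T$ and then $x\to\Gamma$, we obtain

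$$1\le2\|u\|_\infty\,e^{Ck^2T-k\psi_1}.$$

Choose $k=\psi_1/(2CT)$.

(ii) The radial function $p(x)=\int_{|e|=1}e^{kx\cdot e}\,de$ satisfies $\Delta p=k^2p$. On $\Gamma$, the ratio $\partial_\nu p/p$ is a constant which is at most $k$, depends continuously on $k$, and tends to infinity with $k$. Choose $k\ge\beta$ so that it equals $\beta$. Testing (2.2) with $e^{-k^2t}p$ gives

$$\int_\Omega p=-\int_Qe^{-k^2t}up\le\|u\|_\infty\int_\omega p.$$

Take $r_1<r_2<1$ with $\omega\subset B_{r_1}(0)$. Then $\int_\omega p\le Ce^{kr_1}$ and $\int_\Omega p\ge ce^{kr_2}$, which gives the claim.

(iii) Fix $e\in\Gamma$. For $0<r<1$, the function

$$p_r(x)=\frac{1-r^2|x|^2}{|rx-e|^N}$$

is harmonic, and it is smooth and positive on $\bar\Omega$. Since $\int_\Gamma\partial_\nu p_r=0$, we can solve $\Delta_\Gamma\phi=\partial_\nu p_r$. Put $b=\nu+\nabla_\Gamma\phi/p_r$. For smooth $v$,

$$\mathfrak a(v,p_r)=\int_\Omega\nabla v\cdot\nabla p_r+\int_\Gamma\nabla_\Gamma\phi\cdot\nabla_\Gamma v=0.$$

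By density, $\mathfrak a(v,p_r)=0$ for all $v\in H^1(\Omega)$. Every null control therefore satisfies

$$\Big|\int_\Omega y_0p_r\Big|=\Big|\int_Qup_r\Big|\le C\|u\|_{L^1(Q)},$$

with $C$ independent of $r$.

As $r\to1$, the functions $p_r$ converge pointwise to a multiple of the Poisson kernel. This limit is at least $c|x-e|^{1-N}$ in a cone with vertex $e$. By Fatou's lemma, $\|p_r\|_{L^{N/(N-1)}}\to\infty$. It remains to choose $y_0$ of unit $L^N$ norm with $\int_\Omega y_0p_r=\|p_r\|_{L^{N/(N-1)}}$. ∎
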